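# Perceptron learning with errors: the volume of every cell and the exact multifractal spectrum for q > 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $\gamma N$ Gaussian input patterns cuts the coupling sphere of a perceptron into cells. We prove that one explicit function on $\mathbb R^N$ gives the $N$-th roots of the volumes of all cells at once, with a uniform error tending to zero in probability. From it we derive variational formulas, including all orders of replica symmetry breaking, for the quenched mass exponent at $q>0$ and for the number of cells exceeding a given size. They hold at every load, at their points of continuity. They cover the whole coupling space as well as the clusters of cells that reproduce a possibly noisy teacher up to a given error rate. For the whole space and $0<q<1$, the replica symmetric prediction of Engel and Weigt is shown to be exact. Finally, for a cell drawn with a weight proportional to a positive power of its volume, with high probability all sufficiently close output sequences label cells of nearly the same exponential size.

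## I. Introduction

A perceptron with couplings $J\in\mathbb R^N$ assigns the output $\operatorname{sgn}(J\cdot\xi)$ to an input $\xi$. Given $M=\lfloor\gamma N\rfloor$ inputs, the couplings that produce the outputs $\sigma\in\{\pm1\}^M$ form the cell
$$C(\sigma)=\{J:\ \sigma_\mu\,\xi_\mu\cdot J>0\ \text{ for all }\mu\}.\tag{1}$$
Let $P(\sigma)$ be the fraction of the sphere that it occupies. Storage and generalization, with or without errors, are questions about the numbers $P(\sigma)$.

Cover [1] counted the cells, and Gardner [2] computed the volume for random outputs. Derrida, Griffiths and Prügel-Bennett [3] asked for the whole distribution of sizes. Building on Monasson and O'Kane [4], Engel and Weigt [5,6] predicted it from a replica calculation of $\sum_\sigma P(\sigma)^q$, and found their solution unstable at large $q$. Weigt [7] extended the calculation to the clusters of cells accepted by a student who tolerates errors, and inferred that neighboring cells have similar sizes. He left open replica symmetry breaking, and the case in which teacher and student both err.

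The rigorous results known to us concern a single output sequence or a total volume. Shcherbina and Tirozzi [8] proved Gardner's formula; for outputs produced by a teacher see [9,10]. A recent preprint of OpenAI [11] gives the free energy of the spherical perceptron with any bounded continuous potential, which corresponds to $q=1$. Other values of $q$ raise two further difficulties. For noninteger $q$, $P(\sigma)^q$ is not an integral over couplings. Moreover, the cells that matter are exponentially rare and are selected by the patterns.

In this paper we solve the problem for all $q>0$. We take Gaussian patterns; those of [7] are binary, but that calculation uses only their first two moments. The main step is a volume formula valid for all output sequences simultaneously. It is of Thouless–Anderson–Palmer type; see [12,13] for heuristic derivations with fixed outputs.

Sec. II sets up the formalism and states the main results. Sec. III proves the volume formula. Sec. IV evaluates a sum of fractional powers by adapting the method of [11]. Sec. V combines the two into the spectrum of the clusters. Sec. VI proves replica symmetry for $0<q<1$, Sec. VII treats the spatial distribution of cells, and Sec. VIII is a summary.

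## II. The multifractal formalism and the results

The patterns $\xi_\mu$ are independent standard Gaussian vectors, forming the rows of a matrix $G$. The load $\gamma>0$ is arbitrary. Logarithms are natural, $Z,Z_0,Z_1,\dots$ are independent standard normal variables, and $H(x)=\mathbb P(Z>x)$. "W.h.p." means with probability tending to one as $N\to\infty$. We use freely that w.h.p. $\|G\|\le C\sqrt N$ and $\frac12\le|\xi_\mu|/\sqrt N\le2$ for all $\mu$. The *crowding index* of a cell is $\alpha(\sigma)=-N^{-1}\log P(\sigma)$.

### A. The volume of a cell

Put $I(t)=\infty$ for $t\le0$, and for $t>0$ define
$$I(t)=-\min_{\lambda}\ \log\mathbb E\big[e^{-\lambda Z}\mathbf 1\{Z>-t\}\big].\tag{2}$$
Let $\lambda_t$ be the minimizer and $w_t(x)=e^{I(t)-\lambda_tx}\mathbf 1\{x>-t\}$. Then $w_t=w_t(Z)$ satisfies $\mathbb Ew_t=1$, $\mathbb EZw_t=0$ and $\mathbb Ew_t\log w_t=I(t)$. Integration by parts gives $-I'(t)=\lambda_t>0$ and $t\lambda_t=1-\mathbb EZ^2w_t<1$.

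The choices $\lambda=0$ and $\lambda=1/t$ bound $I$ from below. Restricting the expectation to $|Z|<t$ gives $I(t)\le-\log\mathbb P(|Z|<t)$. Thus $I$ decreases from $\infty$ to $0$, $I(t)\le1/t$ for large $t$, and
$$I(ct)\le I(t)+\log(1/c)\quad(0<c\le1),\qquad |I(t)-\log_+(1/t)|\le C.\tag{3}$$
By (2), $I(t)+t^2/2$ is the Legendre transform of the convex function $x^2/2+\log H(-x)$. Hence
$$\max_t\big[-I(t)-(t-x)^2/2\big]=\log H(-x).\tag{4}$$
Now define
$$\Phi(u)=\frac12\log(1+|u|^2)+\frac1N\sum_{\mu=1}^MI(|\xi_\mu\cdot u|),\qquad a(\sigma)=\inf_{u\in C(\sigma)}\Phi(u).\tag{5}$$

**Theorem 1.** *In probability, $\ \max_\sigma\big|P(\sigma)^{1/N}-e^{-a(\sigma)}\big|\to0$.*

### B. Clusters of cells

Fix a unit teacher vector $J_*$. Let $y_\mu=\xi_\mu\cdot J_*$, and let $s_\mu$ be $\operatorname{sgn}y_\mu$, flipped independently with probability $\delta_0\in[0,\frac12]$. Let $\operatorname{err}(\sigma)$ be the fraction of indices with $\sigma_\mu\ne s_\mu$. The *cluster* with error rate $\delta$ consists of the cells with $\operatorname{err}(\sigma)\le\delta$. The values $\delta_0=\frac12$ and $\delta_0=0$ give the storage and generalization problems of [7]. Write $\mathbf y=(y,s)$ for a copy of $(y_\mu,s_\mu)$.

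A *scheme* $\pi$ consists of exponents $0=z_0<z_1<\dots<z_k$, variances $d_0,\dots,d_k\ge0$ with total $T$, and a marked level $j\ge1$. Let $z(t)$, $0\le t\le T$, equal $z_0,\dots,z_k$ on successive intervals of lengths $d_0,\dots,d_k$. Given two functions $\psi_\pm(x,\mathbf y)$, start from $X_k=\psi_\sigma(\sum_i\sqrt{d_i}Z_i,\mathbf y)$ and put
$$X_{i-1}=\frac1{z_i}\log\mathbb E_{Z_i}e^{z_iX_i}\quad(i\ne j),\qquad X_{j-1}=\frac1{z_j}\log\sum_{\sigma=\pm}\mathbb E_{Z_j}e^{z_jX_j}.\tag{6}$$
For $\chi>0$ define
$$\mathcal V_\pi[\psi]=\mathbb EX_0,\qquad\mathcal S_\pi(\chi)=\frac12\int_0^T\frac{dt}{\chi+\int_t^Tz(t')\,dt'}.\tag{7}$$
For $q>0$, $F\in\mathbb R$ and $\mathbf r=(r,\rho)\in[0,\infty)\times\mathbb R$, let
$$\psi^\chi_\sigma(x,\mathbf y)=\max_t\Big[-I(\sigma t)-\frac{(t-x-\rho y)^2}{2\chi}\Big]-\frac Fq\mathbf 1\{\sigma\ne s\},\tag{8}$$
$$\phi(q,F;\mathbf r)=q\inf_{\pi,\chi}\Big\{-\frac12\log(1+|\mathbf r|^2)+\mathcal S_\pi(\chi)+\gamma\mathcal V_\pi[\psi^\chi]\Big\}.\tag{9}$$
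The infimum is over $\chi>0$ and schemes with $T=r^2$ and $z_j=q$. Finally, put
$$\tau(q|\delta)=-\sup_{\mathbf r}\inf_{F\ge0}[\phi+\gamma\delta F],\qquad f(\alpha|\delta)=\sup_{\mathbf r}\inf_{q>0,\,F\ge0}[\phi+q\alpha+\gamma\delta F].\tag{10}$$

**Theorem 2.** *Let $\delta>0$. The following limits hold in probability, in $[-\infty,\infty]$.*

*(a) If $q>0$ and $\tau(q|\cdot)$ is continuous at $\delta$, then*
$$-\frac1N\log\sum_{\operatorname{err}(\sigma)\le\delta}P(\sigma)^q\to\tau(q|\delta).$$
*(b) If $f$ is continuous at $(\alpha,\delta)$, then*
$$\frac1N\log\#\{\sigma:\ \alpha(\sigma)\le\alpha,\ \operatorname{err}(\sigma)\le\delta\}\to f(\alpha|\delta).$$
*(c) For $\delta>1$ the constraint is void, and (10) defines functions $\tau(q)$, $f(\alpha)$ independent of $\delta$, with $F=0$. The crowding index of the largest cell converges to $\inf\{\alpha:f(\alpha)>-\infty\}$.*

By monotonicity, (a) excludes at most countably many $\delta$, and (b) excludes a null set. The count in (b) is cumulative, so $f$ describes the increasing branch of the spectrum.

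To compare with [7], take $k=1$, $\chi=1$ and $(d_0,d_1,\rho^2)=(Q_0-R^2,\,Q_1-Q_0,\,R^2)/(1-Q_1)$. By (4), $\phi+\gamma\delta F$ evaluated at this trial point is Weigt's functional for generalization ($\delta_0=0$) or storage ($\delta_0=\frac12$, $R=0$). His conjugate parameter is $-F/2$.

**Theorem 3.** *For every $\gamma>0$ and $0<q<1$, the mass exponent of the whole coupling space is*
$$\tau(q)=-\min_{0\le Q_1<1}\Big[\frac12\log(1+(q-1)Q_1)+\frac{q-1}2\log(1-Q_1)+\gamma\log\Big(2\,\mathbb EH^q\Big(\sqrt{\tfrac{Q_1}{1-Q_1}}\,Z\Big)\Big)\Big].\tag{11}$$
*It is differentiable there. For every $\epsilon>0$, w.h.p. the number of cells with $|\alpha(\sigma)-\tau'(q)|\le\epsilon$ is $\exp N[q\tau'(q)-\tau(q)+O(\epsilon)]$.*

This is the formula predicted in [5,6].

## III. The volume of every cell

Let $\nu$ be a probability density of the form $e^{-b|y|^2/2}$ times a log-concave function. It satisfies a Poincaré inequality with constant $1/b$, and its centered unit linear functionals are subgaussian with variance parameter $1/b$ [14]. Every nonzero polynomial $\Delta$ of degree at most two satisfies the Carbery–Wright inequality [15], with a universal constant:
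$$\nu\big(|\Delta|\le\eta\|\Delta\|_{L^2(\nu)}\big)\le C\sqrt\eta.\tag{12}$$

Fix $A>0$ and write $n_\mu=\sigma_\mu\xi_\mu/\sqrt N$. To prove Theorem 1 it suffices to show that w.h.p., uniformly in $\sigma$, we have $a\le\alpha+o(1)$ when $\alpha\le A$, and $\alpha\le a+o(1)$ when $a<A$.

### A. Upper bound on the volume

We use many nearly orthogonal replicas around the barycenter, an idea of Subag [16].

Suppose $\alpha(\sigma)\le A$. Let $x$ be a standard Gaussian vector conditioned on $C(\sigma)$, with mean $m$. Since $C(\sigma)$ is a cone, $|x|^2$ is still chi-squared with $N$ degrees of freedom. Put
$$s=1-|m|^2/N,\qquad y=(x-m)/\sqrt s,\qquad u_\sigma=m/\sqrt{Ns},\qquad t_\mu=\sigma_\mu\xi_\mu\cdot u_\sigma>0.$$
Then $\mathbb Ey=0$, $\mathbb E|y|^2=N$, $n_\mu\cdot y>-t_\mu$ and $1+|u_\sigma|^2=1/s$. We claim that, uniformly over these cells,
$$\Phi(u_\sigma)\le\alpha(\sigma)+o(1).\tag{13}$$

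Let $D=\alpha(\sigma)+\frac12\log s$. The entropy of $y$ is $\frac N2\log2\pi e-ND$. As $\mathbb E|y|^2=N$, we have $D\ge0$. Hence $s\ge e^{-2A}$, and $y$ has Poincaré constant at most $e^{2A}$.

Fix a small $\epsilon$ and a large integer $k$. Round each $t_\mu$ up to $\bar t_\mu$ in the grid $\mathcal T=\{\epsilon^{-1}(1+\epsilon)^{-i}:i\ge0\}\cup\{\infty\}$, with $w_\infty=1$ and $I(\infty)=\lambda_\infty=0$. By (3), $I(\bar t_\mu)\ge I(t_\mu)-\epsilon$ and $\sum_{t\in\mathcal T}e^{-I(t)}<\infty$.

Let $\mathcal O$ be the set of $(y^1,\dots,y^k)$ with $|y^l\cdot y^{l'}/N-\delta_{ll'}|\le N^{-1/4}$ for all $l,l'$. Let $c^2=1+kN^{-1/4}$. For arbitrary $\sigma$ and $\bar t\in\mathcal T^M$ define
$$X_{\sigma,\bar t}=(2\pi e)^{-kN/2}\int_{\mathcal O}\prod_{l,\mu}w_{\bar t_\mu}(n_\mu\cdot y^l/c)\,dy^1\cdots dy^k.$$
On $\mathcal O$, the Gaussian vector $(n_\mu\cdot y^l/c)_l$ has covariance between $1-o(1)$ times the identity and the identity. Its density is therefore at most $1+o(1)$ times the standard one. So $\mathbb EX_{\sigma,\bar t}\le e^{o(N)}$, uniformly. Markov's inequality for $\sum_{\sigma,\bar t}e^{-\sum_\mu I(\bar t_\mu)}X_{\sigma,\bar t}$ shows that w.h.p., for all $\sigma$ and $\bar t$,
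$$\log X_{\sigma,\bar t}\le\sum_\mu I(\bar t_\mu)+C_\epsilon N,\tag{14}$$
where $C_\epsilon$ does not depend on $k$.

Now take $k$ independent copies of $y$. By the Poincaré inequality and the concentration of $|x|^2$, with probability $1-o(1)$ they lie in $\mathcal O$ and their joint density is at most $(2\pi e)^{-kN/2}e^{kND+o(N)}$. The variable
$$W=\sum_{l,\mu}\lambda_{\bar t_\mu}\,n_\mu\cdot y^l/c$$
has mean zero, and $W\ge-kM$ because $t\lambda_t<1$. Its conditional mean on the above event is therefore at most $o(N)$. Jensen's inequality gives
$$\log X_{\sigma,\bar t}\ge k\sum_\mu I(\bar t_\mu)-kND-o(N).$$
Compare with (14) and use $D\le A$. For large $k$ we get $N^{-1}\sum_\mu I(t_\mu)\le D+(1+\gamma)\epsilon$. This proves (13).

### B. Lower bound on the volume

We need two estimates on the cost of one constraint. The first is deterministic; it is related to the non-symmetric correlation inequalities of [17]. Throughout, $K$ is an open convex set containing $0$.

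**Lemma 1.** *Let $\mathcal J(K)=\inf_h\mathbb E[e^{h\cdot g}\mathbf 1_K(g)]$, where $g$ is a standard Gaussian vector. For every unit vector $n$ and $t>0$,*
$$\mathcal J(K\cap\{n\cdot y>-t\})\ge e^{-I(t)}\mathcal J(K).$$

*Proof.* Fix the component of $h$ orthogonal to $n$ and integrate over the orthogonal directions. By Prékopa's theorem the result is a log-concave function $v$ of $x=n\cdot g$. It is bounded, and positive near $0$.

Let $h_1$ minimize $\mathbb E[e^{h_1Z}v(Z)\mathbf 1\{Z>-t\}]$. Put $k(x)=e^{(h_1+\lambda_t)x}v(x)$ and $c=\mathbb E[kw_t]$. The minimum equals $e^{-I(t)}c$, and $k-c$ is orthogonal to $1$ and $x$ under the Gaussian measure weighted by $w_t$. Since $\mathcal J(K)\le\mathbb Ek$, it suffices to show $\mathbb Ek\le c$.

If $k=c$ on $(-t,\infty)$, then $k\le c$ everywhere by log-concavity. Otherwise orthogonality forces two sign changes on $(-t,\infty)$. Then $\{k>c\}$ is an interval with endpoints $-t<x_1<x_2<\infty$. Let $\ell$ be the affine function that agrees with $e^{\lambda_tx}$ at these endpoints. By convexity $(k-c)(e^{\lambda_tx}-\ell)\le0$. Integrating against $w_t$ gives $\mathbb E[(k-c)\mathbf 1\{Z>-t\}]\le0$. Finally, $k\le c$ on $(-\infty,-t]$. ∎

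For the second estimate put $b_0=e^{-2A}$ and
$$\mathcal L(K)=\inf_{h,\ b\ge b_0}\ \log\int_Ke^{h\cdot y-b(|y|^2-N)/2}\,dy.$$
In particular $\mathcal L(\mathbb R^N)=\frac N2\log2\pi e$.

**Lemma 2.** *Fix $t,\epsilon,B>0$, and let $\sqrt N\,n$ be a standard Gaussian vector. With probability $1-o(1)$, uniformly over deterministic $K$ with $\mathcal L(K)\ge-BN$,*
$$\mathcal L(K\cap\{n\cdot y>-t\})\ge\mathcal L(K)-I(t)-\epsilon.\tag{15}$$

*Proof.* The infimum defining $\mathcal L(K)$ is attained, because $K$ contains a ball around $0$. Let $\nu$ be the corresponding probability measure. It is centered, and $s=\mathbb E_\nu|y|^2/N\le1$, with equality unless $b=b_0$. The Gaussian bound on its entropy gives $\mathcal L(K)\le\frac N2\log(2\pi es)+\frac N2$. Hence $s$ is bounded below, and $\tilde y=y/\sqrt s$ has a bounded Poincaré constant.

Any admissible change of $(h,b)$ adds to the exponent a nonnegative constant and an element $\Delta$ of $\mathcal E=\operatorname{span}\{y_1,\dots,y_N,|y|^2-sN\}$. It therefore suffices to prove
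$$\mathbb E_\nu\big[e^\Delta\mathbf 1\{n\cdot y>-t\}\big]\ge e^{-I(t)-\epsilon}\qquad\text{for all }\Delta\in\mathcal E.$$

Let $W(y)=w_t(n\cdot\tilde y)$. It is bounded, and it vanishes unless $n\cdot y>-t$. The kernel
$$\Gamma(y,y')=\mathbb E_n(W(y)-1)(W(y')-1)$$
is a bounded function of $|\tilde y|^2/N-1$, $|\tilde y'|^2/N-1$ and $\tilde y\cdot\tilde y'/N$, smooth near the origin. Its value and gradient vanish there, because $\mathbb Ew_t=1$ and $\mathbb EZw_t=0$. By the Poincaré inequality the three variables have $L^4$ norms $O(N^{-1/2})$. So $\|\Gamma\|_{L^2(\nu\otimes\nu)}\le C/N$.

If $\Pi$ is the orthogonal projection of $L^2(\nu)$ onto the span of $\mathcal E$ and the constants, then
$$\mathbb E_n\|\Pi(W-1)\|^2=\operatorname{tr}(\Pi\Gamma)\le C\sqrt{N+2}\,/N\to0.$$
A first and second moment computation with the same three variables gives $\mathbb E_\nu W\log W\to I(t)$ in probability. Thus, with probability $1-o(1)$, the probability measure $\nu'\propto W\nu$ satisfies
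$$\nu'\le C\nu,\qquad\mathrm{KL}(\nu'\|\nu)\le I(t)+o(1),\qquad|\mathbb E_{\nu'}\Delta|\le o(1)\|\Delta\|\quad(\Delta\in\mathcal E).$$

By (12) and $\nu'\le C\nu$, we have $\mathbb E_{\nu'}|\Delta|\ge c\|\Delta\|$, and hence $\mathbb E_{\nu'}\Delta_+\ge c\|\Delta\|/3$. If $\|\Delta\|$ exceeds a large constant, the expectation to be bounded is at least $C^{-1}\mathbb E_{\nu'}\Delta_+\ge1$. Otherwise its logarithm is at least $\mathbb E_{\nu'}\Delta-\mathrm{KL}(\nu'\|\nu)\ge-I(t)-o(1)$. ∎

Choose $\kappa$ with $I(\kappa)\ge A/\epsilon$, and a finite geometric grid of ratio $1+\epsilon$ running from $\kappa$ to beyond $1/\epsilon$. Fix $\sigma$, a subset of the indices, and a grid value $\underline t_\mu$ for each index in the subset. Starting from $\mathbb R^N$, go through these indices in order. Accept the constraint $n_\mu\cdot y>-\underline t_\mu$ if it satisfies (15), and discard it otherwise.

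The current set always has $\mathcal L\ge-M(I(\kappa)+\epsilon)$, so each discard has conditional probability $o(1)$. More than $\epsilon N$ discards occur with probability at most $2^Mo(1)^{\epsilon N}$. There are only $e^{O(N)}$ choices of the data. So w.h.p. every choice leads to at most $\epsilon N$ discards.

Now let $u\in C(\sigma)$ have $\Phi(u)\le A$. Put $v=1+|u|^2\le1/b_0$ and $t_\mu=\sigma_\mu\xi_\mu\cdot u$. At most $\epsilon N$ of the $t_\mu$ are below $\kappa$. Run the procedure on the others, rounded down to the grid. The resulting set $K$ has
$$\mathcal L(K)\ge\frac N2\log2\pi e-\sum_{\text{accepted}}I(t_\mu)-2\epsilon M.$$
Take $b=1/v$ in the definition of $\mathcal L$. Then impose the at most $2\epsilon N$ missing constraints $n_\mu\cdot y>-t_\mu$ by Lemma 1, rescaled to variance $v$. By (3), each costs at most $I(t_\mu)+A+1$. We obtain a set $K'$ with $\sqrt Nu+K'\subset C(\sigma)$ and
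$$\inf_h\log\int_{K'}e^{h\cdot y-|y|^2/2v}\,dy\ge\frac N2\log2\pi e-\frac N{2v}-\sum_\mu I(t_\mu)-C\epsilon N.$$
The centered Gaussian measure of the cone $C(\sigma)$ equals $P(\sigma)$ for every variance. Using variance $v$ and $h=-\sqrt Nu/v$, we get
$$\log P(\sigma)\ge-\frac N2\log v-\sum_\mu I(t_\mu)-C\epsilon N=-N\Phi(u)-C\epsilon N.$$
Here $C$ depends only on $A$ and $\gamma$. This completes the proof of Theorem 1.

## IV. Fractional powers summed over all outputs

Let $0<\theta<1$, and let $\mathbf y_\mu$ be i.i.d. marks independent of the patterns. Let $U_\pm(x,\mathbf y)$ be one of the following:

- *soft*: $\log U_\pm$ is bounded and uniformly Lipschitz in $x$;
- *hard*: $U_\pm=\mathbf 1\{\pm x>0\}$.

With $dx$ the uniform probability measure on the unit sphere, put
$$\mathcal Z=\sum_\sigma\Big(\int\prod_\mu U_{\sigma_\mu}(\xi_\mu\cdot x,\mathbf y_\mu)\,dx\Big)^\theta.\tag{16}$$

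In this section a scheme has $z_j=\theta$, $z_k<1$ and $T<1$. We identify it with the step path $p$ that equals $p_i=d_0+\dots+d_i$ on $[z_i,z_{i+1})$, where $z_{k+1}=1$. Append a last level of exponent $1$ and variance $1-T$. For the extended scheme define
$$V(p)=\mathcal V[\log U],\qquad S(p)=\frac12\int_0^1\Big(\frac1{\Lambda(t)}-\frac1{1-t}\Big)dt,\qquad\Lambda(t)=\int_t^1z.\tag{17}$$

**Proposition 1.** *In mean and in probability, $(\theta N)^{-1}\log\mathcal Z\to\inf_p[S(p)+\gamma V(p)]$.*

Without the sum over outputs, and for bounded continuous $\log U$, this is the theorem of [11]. Our upper bound follows that paper, which uses Mourrat's contact argument [18]. Our lower bound is also a cavity argument [19], but we remove a dimension by a random hyperplane section. Both bounds use the identity
$$\frac1z\log\mathbb Ee^{-z(x+\sqrt dZ)^2/2\Lambda}=-\frac{x^2}{2(\Lambda+zd)}-\frac1{2z}\log\frac{\Lambda+zd}\Lambda.\tag{18}$$

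### A. Cascades and overlaps

Adding a pattern changes $\log\mathcal Z$ by $O(1)$; in the hard case it multiplies $\mathcal Z$ by a factor in $[1,2]$. So it suffices to study the mean, and $M$ may be taken Poisson. Absorb $2^{1/\theta}$ into $U$. The sums over outputs in (6) and (16) then become averages over uniform signs.

We use two known results.

**(C) Cascades** ([20, Ch. 2]; see also [11, Sec. 2]). Let $v_\omega$ be the Ruelle cascade with exponents $z_1,\dots,z_k$, with independent marks at the vertices, identically distributed at each depth. Let $X_k(\omega)$ be a function of the marks on the path to $\omega$, and define $X_{i-1}=z_i^{-1}\log\mathbb E_ie^{z_iX_i}$. Given the root marks, $\log\sum v_\omega e^{X_k(\omega)}$ has mean $X_0$ and a variance bounded in terms of the $z_i$. The reweighted weights again form a cascade. Two sampled leaves thus share their ancestor at depth $i$ with probability $1-z_i$.

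**(G) Ultrametricity and synchronization** [20,21]. Let $(R,Q)$ be jointly exchangeable Gram arrays with unit diagonal, with $Q_{12}\in\{0,1\}$ and $\mathbb P(Q_{12}=1)=1-\theta$. Suppose they jointly satisfy the Ghirlanda–Guerra identities. Then $R_{12}\ge0$, and the quantile function $p$ of $R_{12}$ determines the law of the arrays, continuously for $p\in L^1$. For a step path it is the cascade law: off the diagonal, $R=p_i$ and $Q=\mathbf 1\{z_i\ge\theta\}$ when the two leaves last meet at depth $i$.

Attach an independent uniform output sequence to every vertex of depth $j$. By (C), $\theta^{-1}\mathbb E\log\mathcal Z$ is the mean logarithm of the total mass of
$$v_\omega\prod_\mu U_{\sigma_\mu(\omega)}(\xi_\mu\cdot x,\mathbf y_\mu)\,dx.$$
Write $\langle\cdot\rangle$ for the Gibbs average over $(\omega,x)$. For two replicas let $R=x\cdot x'$, and let $Q$ indicate a common ancestor at depth $j$.

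**Fresh patterns.** If $U$ is bounded below, the mean increment of the log partition function due to $n$ fresh patterns is continuous in the law of $(R,Q)$. To see this, approximate the logarithm by polynomials. On a cascade the increment is $nV(p)$. Hence $V$ extends continuously to the compact set of nondecreasing paths with values in $[0,1]$, and the increment is $nV(p)$ for every array in (G).

**Perturbation.** Add $\sum_nt_nY_n(\omega,x)$ to the exponent, where $t_n=N^{1/3}2^{-n}c_n$ and $c_n\in[1,2]$. The $Y_n$ are independent centered Gaussian fields whose covariances list the nonconstant monomials $R^aQ^b$. Let $\mathcal F$ be the mean log partition function. Since $0\le\partial\mathcal F/\partial t_n\le2t_n$, the perturbation changes $\mathcal F$ by $O(N^{2/3})$.

The log partition function has variance $O(N)$. Indeed, by (C) only $X_0$ matters. It has bounded differences in the patterns, and it is 1-Lipschitz in the sup norm of the Gaussian root field, whose pointwise variance is $O(N)$.

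Let $D_n$ be the symmetric second difference of $\mathcal F$ in $t_n$ with step $\Delta=N^{1/4}$, and let $m_n$ be the symmetric difference quotient. Jensen's inequality gives
$$\Delta\,\mathbb E\langle|Y_n-m_n|\rangle\le\mathbb E\log\big\langle2\cosh\Delta(Y_n-m_n)\big\rangle\le D_n/2+C\sqrt N.$$
If $D_n\le N^{5/9}$ for each fixed $n$ and large $N$, then $\mathbb E\langle|Y_n-m_n|\rangle=o(t_n)$. Gaussian integration by parts then gives the Ghirlanda–Guerra identities, so (G) applies to every limit of the arrays.

### B. Upper bound

By monotone approximation from above, assume that $\log U$ is bounded and smooth, with bounded derivatives. Differentiating (6) gives
$$\partial V/\partial p_i=-\tfrac12(z_{i+1}-z_i)\,\mathbb E^*(\partial_xX_i)^2.$$
Here $\mathbb E^*$ is the law tilted by $\prod_ie^{z_i(X_i-X_{i-1})}$, under which $\partial_xX_i$ is a martingale. The last factor therefore increases with $i$. Linear interpolation on a common grid and summation by parts yield
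$$\int_z^1p'\ge\int_z^1p\ \text{ for all }z\quad\Longrightarrow\quad V(p')\le V(p).\tag{19}$$
This extends to general $p'$ by averaging it over finer grids.

Fix a step path $p$ and use its cascade. For a step path $0\le h_0\le\dots\le h_k$ on the same grid, add $\sqrt N\,B_\omega\cdot x-Nh_k/2$ to the exponent. The coordinates of $B_\omega$ are independent Gaussian fields, with covariance $h_i$ between leaves that last meet at depth $i$. Let $\mathcal F(t,h,c)$ refer to a Poisson$(tN)$ number of patterns. The variance bound above persists for bounded $h$.

We claim that, uniformly for bounded $h$,
$$\frac1N\mathcal F(0,h,c)+\frac12\int_0^1hp\le S(p)+o(1).\tag{20}$$
Let $\Lambda_i=\Lambda(p_i)$, $b_0=1/\Lambda_0$, $b_i=b_{i-1}+z_i(h_i-h_{i-1})$, and $\Omega(b)=b-1-\log b\ge0$. A Gaussian vector of covariance $1/b_k$ has squared norm in $[N,N+1]$ with probability $e^{-N\Omega(b_k)/2+o(N)}$. Spherical averages of an exponential increase with the radius. Hence
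$$\int e^{\sqrt NB\cdot x}dx\le e^{N\Omega(b_k)/2+|B|^2/2b_k+o(N)}.$$
By (C), and by (18) with $\Lambda=-b_i$,
$$\frac2N\mathcal F(0,h,c)\le\Omega(b_k)+\sum_{i=1}^k\frac1{z_i}\log\frac{b_i}{b_{i-1}}+\frac{h_0}{b_0}-h_k+o(1).$$
Direct computation gives
$$2S(p)=\log\Lambda_k+\sum_{i=1}^k\frac1{z_i}\log\frac{\Lambda_{i-1}}{\Lambda_i}+\frac{p_0}{\Lambda_0},$$
$$h_k-\int hp=h_0\Lambda_0+b_kp_k-b_0p_0+\sum_{i=1}^k\frac{b_i\Lambda_i-b_{i-1}\Lambda_{i-1}}{z_i}.$$
So the left side of (20) exceeds $S(p)$ by at most $-\frac12\sum_{i=1}^k(z_i^{-1}-z_{i+1}^{-1})\Omega(b_i\Lambda_i)+o(1)$. This proves the claim.

For small $\epsilon$, maximize
$$\frac{\mathcal F(t,h,c)}N+\frac12\int hp-S(p+\epsilon)-t\,(V(p)+\epsilon)-10N^{-1/3}\sum_n4^{-n}(c_n-\tfrac32)^2$$
over $0\le t\le\gamma$, $h_k\le h_{\max}$ and $c\in[1,2]^{\mathbb N}$. By (20) applied to $p+\epsilon$, this expression is at most $Ct-\frac\epsilon2\int h+o(1)$.

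Suppose that the maximum is at least $\epsilon$ along a subsequence. If $h_{\max}$ is large, a maximizer has $t>0$ and $h_k<h_{\max}$. The bound on $\partial\mathcal F/\partial t_n$ gives $|c_n-\frac32|\le\frac15$. Maximality then gives $D_n\le20\sqrt N$ for fixed $n$ and large $N$. Hence (G) applies along a further subsequence, with some path $p'$.

The left derivative in $t$ is nonnegative, so $V(p')\ge V(p)+\epsilon$. On the other hand, raising $h_i,\dots,h_k$ together cannot increase the expression. Thus
$$\mathbb E\big\langle R_{12}\mathbf 1\{\text{common ancestor at depth }i\}\big\rangle\ge\int_{z_i}^1p.$$
The event has probability $1-z_i$, so $\int_{z_i}^1p'\ge\int_{z_i}^1p$. Between grid points the left side is concave in $z$ and the right side is affine. Now (19) gives $V(p')\le V(p)$, a contradiction.

The maximum is therefore eventually below $\epsilon$. Taking $t=\gamma$, $h=0$ and then $\epsilon\to0$ proves the upper bound.

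### C. Lower bound

Use the cascade with the single exponent $\theta$. Let $\mathcal F_N(c)$ refer to dimension $N$ and Poisson$(\gamma N)$ patterns. Let $\langle\cdot\rangle$ refer to the intermediate system, with dimension $N$ and Poisson$(\gamma(N-1))$ patterns. Changing $N^{1/3}$ to $(N-1)^{1/3}$ in the perturbation costs $o(1)$. Up to this error,
$$\mathcal F_N-\mathcal F_{N-1}=\Delta_1+\Delta_2.$$
Here $\Delta_1$ is the gain from adding Poisson$(\gamma)$ patterns to the intermediate system. The term $\Delta_2$ is the loss from restricting that system to a uniformly random great sphere $e^\perp$. We have $\Delta_1\ge-C$, and $\Delta_2\ge0$ by Jensen's inequality.

Average over independent uniform $c_n$. The bound on $\partial\mathcal F/\partial t_n$ shows that each $D_n$ has average $O(\sqrt N)$. The increments telescope and are bounded below. We can therefore choose a subsequence and parameters $c$ for which (G) applies, with some path $p$, and
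$$\limsup(\Delta_1+\Delta_2)\le\liminf(\theta N)^{-1}\mathbb E\log\mathcal Z.$$

In the soft case $\Delta_1\to\gamma V(p)$. In the hard case, replace $U$ by $U+\epsilon$ in the added patterns, one at a time. Average over the sign of that pattern and use $(a+\epsilon)^\theta\le a^\theta+\epsilon^\theta$. This shows that each replacement raises $X_0$ by $O(\epsilon^\theta)$. Hence $\liminf\Delta_1\ge\gamma V_\epsilon(p)-O(\epsilon^\theta)$, where $V_\epsilon$ belongs to $U+\epsilon$ and dominates $V$ on step paths. In the soft case put $V_\epsilon=V$.

For $\Delta_2$, fix $0<\kappa<1$ and write $e=\kappa e'+\sqrt{1-\kappa^2}\,e''$, with $(e',e'')$ a uniform orthonormal pair. Given $e'$, a uniform point of the great sphere $e^\perp$ has a density $k_N(x\cdot e')$ with respect to $dx$, where
$$k_N(a)=\frac{1+o(1)}{\sqrt{1-\kappa^2}}\Big(1-\frac{a^2}{1-\kappa^2}\Big)_+^{(N-4)/2}(1-a^2)^{-(N-3)/2}.$$
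Uniformly in $a$,
$$k_N(a/\sqrt N)\to k(a)=(1-\kappa^2)^{-1/2}e^{-\kappa^2a^2/2(1-\kappa^2)}.$$
Write $e'=g/|g|$ with $g$ Gaussian, and apply Jensen's inequality to $e''$. For every $\eta>0$,
$$-\Delta_2\le\mathbb E\log\langle k(g\cdot x)+\eta\rangle+o(1).$$

The right side is continuous in the overlap array. For any Gibbs measure, removing $\eta$ changes it by at most $\mathbb E\log(1+\eta/k(Z))$, which tends to zero with $\eta$. On a cascade with step path $\tilde p$, (18) gives $\mathbb E\log\langle k\rangle=-S(\kappa^2\tilde p)$. Hence, for any step paths $\tilde p\to p$,
$$\liminf\frac{\mathbb E\log\mathcal Z}{\theta N}\ge\lim_{\tilde p\to p}\big[S(\kappa^2\tilde p)+\gamma V_\epsilon(\tilde p)\big]-O(\epsilon^\theta).\tag{21}$$
By uniform continuity we may replace $V_\epsilon(\tilde p)$ by $V_\epsilon(\kappa^2\tilde p)\ge V(\kappa^2\tilde p)$, with an error that vanishes as $\kappa\to1$. Letting $\kappa\to1$ and then $\epsilon\to0$ proves Proposition 1. ∎

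### D. Differentiability

Counting cells requires more than the value of a Laplace transform.

**Lemma 3.** *Let $U$ be soft, and weight the terms of (16) by $e^{-FM\operatorname{err}(\sigma)}$. Then $\lim N^{-1}\log\mathcal Z$ is differentiable in $(\theta,F)\in(0,1)\times\mathbb R$.*

*Proof.* The limit exists by Proposition 1, since the weight can be absorbed into $U$. It is convex, so it suffices to touch it from above at each point by a smooth function.

Apart from the smooth contribution of the factor $2^{1/\theta}$, all nearby parameters are reached by two changes. Replace every $1/z_i$ by $\kappa/z_i+1-\kappa$, and add $\zeta=b\,\mathbf 1\{\sigma\ne s\}$ to $\log U$. The pair $(\kappa,b)$ is a smooth local coordinate system near $(1,0)$.

Fix the root marks. Let $\mathbb P$ be the law of the other marks, including level $k+1$, and let $\mathbb P^*$ be its tilt from part B. Write $\mathrm{KL}_i$ for the mean conditional relative entropy at level $i$. For every law $\mathbb Q$,
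$$\mathbb E_{\mathbb Q}\log U-\sum_iz_i^{-1}\mathrm{KL}_i(\mathbb Q\|\mathbb P)=X_0-\sum_iz_i^{-1}\mathrm{KL}_i(\mathbb Q\|\mathbb P^*)\le X_0-\mathrm{KL}(\mathbb Q\|\mathbb P^*).$$
So $X_0$ is the maximum of the left side. The function
$$B=\log U-\log\frac{d\mathbb P^*}{d\mathbb P}=\sum_{i=0}^k(z_{i+1}-z_i)X_i$$
is bounded by $\|\log U\|_\infty$. After the two changes, the quantity to be maximized is at most
$$\kappa X_0+\mathbb E_{\mathbb Q}[(1-\kappa)B+\zeta]-\mathrm{KL}(\mathbb Q\|\mathbb P^*)\le\kappa X_0+\log\mathbb E^*e^{(1-\kappa)B+\zeta}.$$
Thus $V$ increases by at most a linear term with bounded coefficients plus $O((\kappa-1)^2+b^2)$, uniformly in the scheme.

The first two $\kappa$-derivatives of an exponent $z$ are $O(z(1-z))$. Those of $\Lambda(t)$ are therefore $O(\min(\Lambda,1-t-\Lambda))$. Those of $1/\Lambda$ are $O(1/\Lambda-1/(1-t))$, and those of $S$ are $O(S)$.

Take a minimizing sequence of schemes. Along it $S$ is bounded, and along a subsequence the linear terms converge. This gives the required upper bound. ∎

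## V. The internal spectrum of the clusters

We now prove Theorem 2. Write $u=rx+\rho J_*$, with $x$ a unit vector orthogonal to $J_*$, and call $\mathbf r=(r,\rho)$ the *type* of $u$. The function $I_L=\min(I,L)$ is bounded and Lipschitz on $\mathbb R$. Put
$$\Phi_L(\sigma,u)=\frac12\log(1+|u|^2)+\frac1N\sum_\mu I_L(\sigma_\mu\xi_\mu\cdot u),\qquad a_{L,\mathbf r}(\sigma)=\min_{u\text{ of type }\mathbf r}\Phi_L(\sigma,u).$$
W.h.p. $\Phi_L$ is Lipschitz in $u$, and $a_{L,\mathbf r}$ in $\mathbf r$, uniformly in $\sigma$ and $N$.

Define $\phi_L$ by using $I_L$ in (8). This replaces the maximum in (8) by the larger of itself and $-L$. By monotone convergence, $\phi_L\downarrow\phi$.

### A. Fixed type

Let
$$a_\beta(\sigma)=-\frac1{\beta N}\log\int e^{-\beta N\Phi_L(\sigma,\,rx+\rho J_*)}\,dx.$$
Restricting to a cap of radius $1/\beta$ shows that $a_\beta=a_{L,\mathbf r}+O(\beta^{-1}\log\beta)$, uniformly in $\sigma$.

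For $q<\beta$, apply Proposition 1 in $J_*^\perp$ with $\theta=q/\beta$. Multiply the variances by $T=r^2$ and the exponents by $\beta$. We find that $N^{-1}\log\sum_\sigma e^{-qNa_\beta-FM\operatorname{err}}$ converges to
$$\phi^\beta(q,F)=q\inf_\pi\Big\{-\frac12\log(1+|\mathbf r|^2)+\frac12\int_0^T\Big(\frac1{\Lambda}-\frac1{\beta(T-t)}\Big)dt+\gamma\mathcal V_\pi[\psi^0]\Big\}.\tag{22}$$
Here $\Lambda=\int_t^Tz$, the marked exponent is $q$, and the last level has exponent $\beta$ and positive variance. The terminal function is
$$\psi^0_\sigma=-I_L(\sigma(x+\rho y))-(F/q)\mathbf 1\{\sigma\ne s\}.$$

We claim that $\phi^\beta\to\phi_L$ as $\beta\to\infty$. For $r=0$ there is no integral, and both sides reduce to the value of the terminal function $\psi^0$ with all variances zero. Let $r>0$.

Given $(\pi,\chi)$ in (9), append a level of exponent $\beta$ and variance $\chi/\beta$, shrinking the other variances proportionally. By Laplace's method this level turns $\psi^0$ into $\psi^\chi+o(1)$, uniformly. Hence $\limsup\phi^\beta\le\phi_L$.

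Conversely, use any scheme of (22) in (9) with $\chi=1/\beta$. The Lipschitz property gives $\psi^\chi\le\psi^0+C\chi$. Since $\Lambda\le\beta(T-t)$,
$$\frac1{\Lambda+\chi}\le\frac1\Lambda-\frac1{\beta(T-t)}+\frac1{\beta(T-t)+\chi}.$$
Hence $\phi_L\le\phi^\beta+O(\beta^{-1}\log\beta)$, proving the claim. By convexity the convergence is locally uniform in $(q,F)$. It follows that
$$\frac1N\log\sum_\sigma e^{-qNa_{L,\mathbf r}(\sigma)-FM\operatorname{err}(\sigma)}\to\phi_L(q,F;\mathbf r).\tag{23}$$

### B. Upper bounds

By Theorem 1, every cell with $\alpha(\sigma)\le\alpha$ contains a point $u$ with $\Phi(u)\le\alpha(\sigma)+o(1)$. Its type $\mathbf r'$ lies in a fixed compact set, and $a_{L,\mathbf r'}(\sigma)\le\Phi(u)$ for every $L$.

Let $f'>f(\alpha|\delta)$. For each $\mathbf r$ in the compact set, choose $q$, $F\ge0$ and $L$ with $\phi_L+q\alpha+\gamma\delta F<f'$. By (23) and the Lipschitz property, w.h.p. at most $e^{Nf'}$ of these cells have $\operatorname{err}\le\delta$ and $\mathbf r'$ in a small neighborhood of $\mathbf r$. Finitely many neighborhoods cover the compact set. This proves the upper bound on the count in (b).

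For the sum in (a), cells with $\alpha(\sigma)>A$ contribute at most $2^Me^{-qAN}$. Treat the others by the same covering with $q$ fixed, and let $A\to\infty$.

### C. Lower bounds

**Lemma 4.** *For all $A,\epsilon>0$ there is an $L$ such that w.h.p. the following holds. Whenever $\Phi_L(\sigma,u)\le A$, some $\sigma'$ within Hamming distance $\epsilon N$ of $\sigma$ has $\alpha(\sigma')\le\Phi_L(\sigma,u)+\epsilon$.*

*Proof.* Let $u'=u+e^{-L}g/\sqrt N$ with $g$ Gaussian, and let $\sigma'$ label the cell of $u'$. Each $t_\mu=\sigma_\mu\xi_\mu\cdot u$ becomes $t_\mu+\eta_\mu Z$, with $\eta_\mu$ within a factor two of $e^{-L}$. By (3),
$$\mathbb EI(|t+\eta_\mu Z|)\le\log_+\frac1{\max(|t|,\eta_\mu)}+C\le I_L(t)+C'$$
for all real $t$, with $C'$ independent of $L$.

Fix a small $\kappa$ and take $L\ge I(\kappa)$. At most $AN/I(\kappa)$ indices have $t_\mu<\kappa$. For $t\ge\kappa$, the expectation is at most $I(t)+o(1)$ and a sign change has probability $o(1)$, uniformly as $L\to\infty$.

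Thus, for $\kappa$ small and $L$ large, $\mathbb E\Phi(u')\le\Phi_L(\sigma,u)+\epsilon/3$, and the Hamming distance exceeds $\epsilon N$ with arbitrarily small probability. Since $\Phi\ge0$, some outcome has distance at most $\epsilon N$ and $\Phi(u')\le\Phi_L(\sigma,u)+\epsilon/2$. Apply Theorem 1. ∎

Fix $\mathbf r$ with $f_{\mathbf r}=\inf_{q,F}[\phi+q\alpha+\gamma\delta F]>-\infty$. Take $L$ from Lemma 4 with $A=\alpha+1$. Since $\phi_L\ge\phi$, the function
$$\phi_L+q\alpha+\gamma\delta F+\epsilon\,(q+F-\log q-\log F)$$
has compact sublevel sets in $(0,\infty)^2$. Replace $\phi_L$ by $\phi^\beta$. By Lemma 3, for large $\beta$ the new function has a critical point in a fixed compact set. There
$$-\partial_q\phi^\beta=\alpha+\epsilon-\epsilon/q,\qquad-\partial_F\phi^\beta=\gamma\delta+\epsilon-\epsilon/F.$$

By Chernoff's bound, under the weights $e^{-qNa_\beta-FM\operatorname{err}}$ the pair $(a_\beta,\gamma\operatorname{err})$ concentrates at $-\nabla\phi^\beta$. The number of sequences carrying this weight has exponential rate at least
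$$\phi^\beta-q\,\partial_q\phi^\beta-F\,\partial_F\phi^\beta\ge f_{\mathbf r}-3\epsilon.$$
They satisfy $a_{L,\mathbf r}\le\alpha+2\epsilon$ and $\operatorname{err}\le\delta+2\epsilon/\gamma$.

Apply Lemma 4 to each of them. The map $\sigma\mapsto\sigma'$ is at most $e^{CN\epsilon\log(1/\epsilon)}$-to-one. Since $\epsilon$ and $\mathbf r$ are arbitrary, the count at any $\alpha'>\alpha$, $\delta'>\delta$ has rate at least $f(\alpha|\delta)$. This proves (b) at continuity points.

For (a), keep $q$ fixed and minimize over $F$ alone. This gives sequences with $\operatorname{err}\le\delta+2\epsilon/\gamma$ over which $\sum e^{-qNa_{L,\mathbf r}}$ has rate at least $\inf_F[\phi+\gamma\delta F]-3\epsilon$. Those with $a_{L,\mathbf r}>A$ are negligible for a large $A$ independent of $L$. Apply Lemma 4 to the rest and conclude as before.

Finally, $\phi+\gamma F$ is nondecreasing in $F$ by (8), so $F=0$ is optimal for $\delta>1$. The statement about the largest cell follows from the two bounds on the count. Theorem 2 is proved.

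## VI. Replica symmetry between storage and generalization

To prove Theorem 3, apply Proposition 1 with the hard $U$ and $\theta=q$. With $T=Q_1/(1-Q_1)$, the bracket in (11) is
$$\Theta(T)=\frac12\log(1+qT)-\frac q2\log(1+T)+\gamma\log\big(2\,\mathbb EH^q(\sqrt TZ)\big).$$
It tends to infinity with $T$, so its minimum is attained. The scheme $k=1$, $d_0=0$, $d_1=Q_1$ gives $-\tau(q)\le\min\Theta$. The converse takes two steps.

### A. Inside a cell

We show that the path $p$ of Sec. IV C is constant on $(q,1)$. For three independent uniform points of any cell, $|R_{12}-R_{13}|>\epsilon$ has probability at most $Ce^{-c\epsilon^2N}$. This follows by conditioning Gaussian vectors on the cone and using the subgaussian bound of Sec. III.

The relative entropy of the perturbed Gibbs measure with respect to the unperturbed one has mean at most $\mathbb E\langle\sum t_nY_n\rangle=O(N^{2/3})$. By the chain rule, the same bound holds on average for the conditional measures given $\omega$. The entropy inequality now shows that, in the limit, $R_{12}=R_{13}$ whenever $Q_{12}=Q_{13}=1$.

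By the Ghirlanda–Guerra identities, the joint law of $(R,Q)_{12}$ and $(R,Q)_{13}$ dominates half the product law. Hence $p$ is constant on $(q,1)$, and (21) needs only schemes with $z_k=q$.

For such a scheme, divide the variances by $1-p_k$ and let $T$ be their new total. Then $S+\gamma V$ becomes
$$-\frac12\log(1+T)+\mathcal S_\pi(1)+\gamma\,\mathbb EX_0.\tag{24}$$
The recursion now has no sum over $\sigma$, and it starts from $v(x)=q^{-1}\log[H(x)^q+H(-x)^q]$.

### B. Between cells

Say that an even function $v$ is of *class $\Lambda$* if $0\le-v'(x)\le x/\Lambda$ for $x\ge0$.

The starting function is of class $1$. It decreases on $[0,\infty)$ because $q<1$. Also $e^{x^2/2}H(x)$ is log-convex, being a Laplace transform. So $e^{q(v+x^2/2)}$ is even and convex, and hence increasing on $[0,\infty)$.

A level with exponent $z$ and variance $d$ maps class $\Lambda$ into class $\Lambda+zd$. Indeed, Gaussian convolution preserves even functions that are monotone in $|x|$. Apply this to $e^{zv}$ and, after completing the square, to $e^{z(v+x^2/2\Lambda)}$.

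**Lemma 5.** *Let $v$ be of class $\Lambda$. Along a curve on which $z^{-1}\log(1+zd/\Lambda)$ is constant, the quantity $\Psi=z^{-1}\log\mathbb Ee^{zv(\sqrt dZ)}$ is nonincreasing in $z\ge0$.*

*Proof.* By continuity assume $z,d>0$. Let $\mathcal K$ be the relative entropy of the law proportional to $e^{zv}N(0,d)$ with respect to $N(0,d)$. Write its second moment as $d(1-\varrho)$. Then
$$\partial_z\Psi=\mathcal K/z^2,\qquad\partial_d\Psi=-\varrho/(2zd).$$
Let stars refer to $v_*=-x^2/2\Lambda$. By (18) the curve is a level set of $\Psi_*$. So we must show $\mathcal K\le\varrho\,\mathcal K_*/\varrho_*$.

Tilt Brownian motion $(B_t)_{t\le d}$ by $e^{zv(B_d)}$. Its drift, the Föllmer drift, is $b_t(x)=\partial_x\log\mathbb Ee^{zv(x+\sqrt{d-t}\,Z)}$. Girsanov's formula gives $\mathcal K=\frac12\int_0^d\mathbb Eb_t^2\,dt$. By the preservation of classes,
$$0\le-b_t(x)/x\le\kappa_t,\qquad\kappa_t=\frac z{\Lambda+z(d-t)}.$$
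Given its endpoint, the tilted path is a Brownian bridge, so $\mathbb EB_t^2=t-\varrho t^2/d$. Integration by parts gives $-\mathbb E[B_tb_t]=1-\mathbb EB_t^2/t=\varrho t/d$. Therefore
$$\mathcal K\le\frac\varrho{2d}\int_0^dt\,\kappa_t\,dt,$$
with equality for $v_*$. ∎

Apply the lemma to the outermost level of (24), raising its exponent to that of the next level. Its contribution $(2z)^{-1}\log(1+zd/\Lambda)$ to $\mathcal S_\pi(1)$ stays fixed. The last term of (24) does not increase. Nor does the first, because $d$ grows along the curve.

Merge the two levels and repeat. At the end one level of exponent $q$ remains, and (24) equals $\Theta(T')/q$ for some $T'$. This proves (11).

The function $\tau$ is concave, and (11) touches it from below by a smooth function at every $q\in(0,1)$. So it is differentiable, and Chernoff's bound gives the count of cells. Theorem 3 is proved.

For $q>1$, Theorem 2 gives $-\tau(q)\le\sup_T\Theta(T)$, the replica symmetric value. This inequality is strict for large $q$. On one hand, fixing a small $T$ shows $\liminf_{q\to\infty}q^{-1}\sup\Theta\ge0$. On the other hand, at least half of the $|\xi_\mu\cdot u|$ are at most $C|u|$, so $\Phi\ge c>0$ everywhere. Theorem 1 then gives $-\tau(q)\le-c(q-1)$.

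## VII. How the cells are arranged in space

As in [7], select a central cell with a weight given by a power of its volume. The next theorem controls all of its neighbors, including adversarially chosen ones.

**Theorem 4.** *Let $q>0$, and draw $\sigma$ with probability proportional to $P(\sigma)^q$. For every $\eta>0$ there is a $\delta>0$ such that, w.h.p. over the patterns and $\sigma$, every $\sigma'$ within Hamming distance $\delta N$ of $\sigma$ satisfies $|\alpha(\sigma')-\alpha(\sigma)|\le\eta$. In particular, all these cells are nonempty.*

*Proof.* Since $\mathcal Z=\sum P^q\ge2^{-qM}$, w.h.p. $\alpha(\sigma)\le A$ for a constant $A$.

For a set $D$ of $n=\lfloor\delta N\rfloor$ indices, delete the patterns in $D$. Let $P_D$ and $m_D$ be the volume and Gaussian barycenter of the coarser cell containing $C(\sigma)$. Let $\mathcal Z_D$ be the sum of $P_D^q$ over coarse cells. Then $\mathcal Z_D\le2^{qn}\mathcal Z$.

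Fix $\epsilon>0$. The probability that $P(\sigma)<e^{-\epsilon N}P_D$ is at most $2^{(1+q)n}e^{-q\epsilon N}$. A coarse cell is selected with probability at most $2^{(1+q)n}P_D^q/\mathcal Z_D$. This bound and $m_D$ are independent of the deleted rows $G_D$, and $|m_D|^2\le N$. By the chi-squared tail bound, $|G_Dm_D|^2>\epsilon N^2$ has probability at most $2^{(2+q)n}e^{-\epsilon N/4}$.

For small $\delta$, a union bound excludes both events for all $D$. The first exclusion gives $\alpha(\sigma')\ge\alpha(\sigma)-\epsilon$ for every neighbor. By the subgaussian bound it also gives $|m-m_D|^2\le2\epsilon N$. With the second exclusion, the point $u=u_\sigma$ of (13) satisfies
$$|G_Du|\le C_A\sqrt{\epsilon N}\qquad\text{for all }D.\tag{25}$$

Next we use a representation of Kashin type [22]. W.h.p., for every $b\in\mathbb R^M$ there is a $v\in\mathbb R^N$ with
$$|v|+|Gv-b|_\infty\le C|b|/\sqrt N.\tag{26}$$
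By duality it suffices to show $|\lambda|\le C(|G^{\mathsf T}\lambda|+|\lambda|_1)/\sqrt N$ for all $\lambda$. For a small $c$, w.h.p. any $cN$ rows of $G$ have least singular value at least $\sqrt N/2$. Split $\lambda$ into its $cN$ largest coordinates and a remainder, whose norm is at most $|\lambda|_1/\sqrt{cN}$. The bound follows from $\|G\|\le C\sqrt N$.

Let $\sigma'$ agree with $\sigma$ outside $D$. Put $t_\mu=\sigma_\mu\xi_\mu\cdot u$ and $E=\{\mu:t_\mu<\kappa\}$, so that $|E|\le(A+1)N/I(\kappa)$. Let $b_\mu=\kappa\sigma'_\mu-\xi_\mu\cdot u$ on $D\cup E$, and $b_\mu=0$ elsewhere. Then
$$|b|\le\kappa\sqrt{|D|+|E|}+|G_Du|.$$

Fix a small $\zeta$. Choose first $\kappa<1$, then $\epsilon$, then $\delta$ so small that by (25) the right side of (26) is at most $\zeta\kappa$. Then $\sigma'_\mu\xi_\mu\cdot(u+v)$ is at least $(1-\zeta)t_\mu$ outside $D$, and at least $(1-\zeta)\kappa$ on $D$. So $u+v\in C(\sigma')$, and by (3)
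$$\Phi(u+v)\le\Phi(u)+\zeta+\gamma\log\frac1{1-\zeta}+\delta I(\kappa).$$
Theorem 1 and (13) give $\alpha(\sigma')\le\alpha(\sigma)+\eta$ once $\zeta$ and $\delta$ are small. ∎

## VIII. Summary

For Gaussian patterns, the exponential size of every perceptron cell is obtained by minimizing the single function (5) over that cell. This led to exact formulas, at their continuity points, for the mass exponents at $q>0$ and for the increasing branch of the spectrum. They allow errors by the student, the teacher or both, and they determine the size of the largest cell. For the whole coupling space the replica symmetric formula is exact for $0<q<1$ at every load, and it fails for large $q$. A cell selected by a positive power of its volume has, with high probability, only neighbors of nearly its own exponential size.

We have not treated negative $q$, binary patterns, or clusters around the central cells that [7] labels by $p\ne0,1$. It also remains open whether replica symmetry persists up to the instability point found in [6].
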